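# GENERIC QUADRATIC PROGRAMS ON LOG PAPER AND THE TROPICAL LIMIT OF SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs whose nonzero coefficients have the form $\pm e^{\beta M}$, as $\beta\to+\infty$. We assume that the exponents $M$ are generic, that every variable occurs in the objective, and that right-hand sides are nonzero. We prove that the tropical Karush–Kuhn–Tucker conditions are then exact. They have at most one solution, which exists precisely when the classical program is solvable for large $\beta$, and which gives every primal and dual coordinate up to an exponentially small relative error. A least-energy principle reduces its computation to mean payoff games, so rational instances are solved in strongly polynomial time. For generic data, this settles the double limit problem of Boïté and Molfessis: we identify and compute the tropical limit of the hard-margin and soft-margin support vector machines (SVMs), and show that logistic regression has the same limit as the soft-margin SVM. Their conjectured formula for the limiting margin fails on an open set of data. Finally, we obtain a kernel trick that finds a solution of the tropical soft-margin conditions in time polynomial in the size of the data and the logarithm of the degree.

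## 1. Introduction

We work in $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. A real quantity $z^\beta$ is read *on log paper* by recording its eventual sign and the limit of $\beta^{-1}\log|z^\beta|$. Products become sums, and sums of positive terms become maxima. Cancellations are lost in this process, and optimality conditions consist of exact cancellations.

**Definition 1.** A *program on log paper* is a family, indexed by $\beta>0$, of problems
$$\text{minimize }\ \tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad (Ax)_j\ge b_j\ \text{ or }\ (Ax)_j=b_j\ \text{ for each } j.$$
Each $x_i$ is free or nonnegative, $Q$ is symmetric, and each coefficient is $\pm e^{\beta M}$ with a fixed sign and a fixed $M\in\mathbb R_{\max}$.

Let $V_1$ index the variables and $V_2$ the multipliers $\lambda$. We call these the two *parts* of $V=V_1\sqcup V_2$, and put $N=|V|$. Let $V^+$ index the nonnegative variables and the multipliers of inequalities. The other indices are *free*. For $z=(x,\lambda)$, put $F(z)=(Qx+q-A^\top\lambda,\ Ax-b)$. With $z_0=1$, we write
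$$F_u(z)=\sum_{v\in V\cup\{0\}}\varepsilon_{uv}\,e^{\beta M_{uv}}z_v,\qquad \varepsilon_{uv}=\pm .$$
Thus $M_{uv}=M_{vu}$ on $V$, and $\varepsilon_{uv}=-\varepsilon_{vu}$ when $u,v$ lie in different parts. The *exponents* are the finite $M_{uv}$, with $M_{uv}$ and $M_{vu}$ counted once. We always assume:

- **(C)** $\varepsilon_{uu}=+$, and $2M_{uv}<M_{uu}+M_{vv}$ whenever $u\ne v$ lie in the same part and $M_{uv}$ is finite.
- **(N)** For every $u\in V$, at least one of $M_{uu}$ and $M_{u0}$ is finite.

Condition (N) says that every variable occurs in the objective and that every $b_j$ is nonzero. Condition (C) is the strict form of Yu's description of tropical positive semidefinite matrices [12]. Convexity for large $\beta$ forces its weak form, by the $2\times2$ minors. Conversely, under (C), the block of $Q$ with nonzero diagonal tends to the identity once it is scaled to unit diagonal, and $Q$ vanishes outside this block.

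For large $\beta$, optimal solutions and their multipliers are therefore the *KKT points*:
$$F_u(z)=0\ \ (u\text{ free}),\qquad z_u\ge0,\quad F_u(z)\ge0,\quad z_uF_u(z)=0\ \ (u\in V^+).$$

**Definition 2.** Let $(\sigma,Z)\in\{\pm\}^V\times\mathbb R_{\max}^V$, with $\sigma_u=+$ on $V^+$, and put $\sigma_0=+$, $Z_0=0$. Its *support* is $S=\{u\in V: Z_u>-\infty\}$. Signs outside $S$ are disregarded. The *term* $(u,v)$ of equation $u$ has value $M_{uv}+Z_v$ and sign $\varepsilon_{uv}\sigma_v$. Let $F_u^\pm$ be the largest value of a term of sign $\pm$ in equation $u$, with $\max\emptyset=-\infty$. We call $(\sigma,Z)$ an *equilibrium* when
$$F_u^+\ge F_u^-\ \text{ for all }u\in V,\quad\text{with equality if $u$ is free or }u\in S.$$

**Definition 3.** The *term graph* has an equation node for each $u\in V$, a variable node for each $v\in V\cup\{0\}$, and an edge $(u,v)$ between them whenever $M_{uv}$ is finite. For distinct $u,v\in V$, the edges $(u,v)$ and $(v,u)$ are *twins*. The alternating sum of the $M_{uv}$ along a cycle is a linear form in the exponents, with coefficients in $\{-2,\dots,2\}$. The program is *generic* if every such form that is not identically zero is nonzero at $M$.

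This excludes finitely many hyperplanes. Our main result is the following.

**Theorem 4.** *Consider a generic program on log paper satisfying (C) and (N).*

1. *It has an equilibrium if and only if it has an optimal solution for arbitrarily large $\beta$. The equilibrium $(\sigma,Z)$ is then unique.*
2. *In that case there is $\gamma>0$ such that, for all large $\beta$, the KKT point is unique and*
$$z_u^\beta=\sigma_ue^{\beta Z_u}(1+\theta_u),\qquad|\theta_u|\le2N^2e^{-\beta\gamma}\qquad(u\in V).$$
*If $Q$ is diagonal, this holds as soon as $\beta\gamma\ge\log(4N^2)$. For integer exponents one can take $\gamma=1$.*
3. *For rational exponents, one can decide whether the equilibrium exists, and compute it, in strongly polynomial time, by solving polynomially many mean payoff games.*

*Remark 5.* For linear programs, the exactness of generic tropicalization is due to Allamigeon, Benchimol, Gaubert and Joswig [2], who reach the optimal basis by pivoting. The reductions to games that we know of decide feasibility [1, 4] or optimize a tropical objective [10]. Such an objective only sees dominant terms, and in general it does not determine the limit of the optimizer. Tropical complementarity problems are studied in [3], where the general problem is shown to be NP-complete. Polynomial-time solvability of mean payoff games is a recent result that we use as a black box (Theorem 15).

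**The double limit problem.** Let $X\in\mathbb R^{d\times p}$ hold $p$ points with labels $y_j=\pm1$, both labels being present, and let $x^\beta_j=(e^{\beta X_{ij}})_{i\in[d]}$. For $c\in\mathbb R$, the soft-margin SVM without intercept is
$$\text{minimize }\ \tfrac12\|w\|_2^2+e^{\beta c}\sum_j\xi_j\quad\text{subject to}\quad y_j\,w\cdot x_j^\beta+\xi_j\ge1,\quad\xi_j\ge0.\tag{1.1}$$
The hard-margin SVM is obtained by deleting $\xi$. If the solution $w^\beta$ reads $(\sigma,W)$ on log paper, the limiting classifier assigns to a point $x$ the sign $\sigma_i$ of a coordinate maximizing $W_i+x_i$. Its boundary is a signed tropical hyperplane of apex $-W$.

Tropical SVMs are defined directly, through tropical margins, in [5, 9, 11]. Boïté and Molfessis [5, §3.3] ask how they relate to the classical ones. They prove convergence of the separating surfaces when $W$ is held fixed, and point out that the real problem is a double limit, since the SVM is retrained for each $\beta$. They state without proof that the hard-margin limit minimizes $\max_iW_i$ over a tropical polyhedron, and they conjecture a formula for its margin. We prove Theorem 4 in Section 2 and apply it to these questions in Section 3.

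## 2. Tropical Quadratic Programming

### 2.1. From classical solutions to equilibria

This direction needs no genericity.

**Proposition 6.** *If KKT points exist for arbitrarily large $\beta$, then they exist for all large $\beta$, and they can be chosen to converge on log paper to an equilibrium.*

*Proof.* Choose which of $z_u,F_u$ vanishes for each $u\in V^+$, and a sign of $z_u$ for each free $u$. This writes the set of KKT points as a union of polyhedra, each contained in an orthant. A nonempty one has a vertex, which is the unique solution of $N$ equations taken among $z_u=0$ and $F_u=0$. There are finitely many such systems, so one of them yields a KKT point $z^\beta$ for an unbounded set of $\beta$.

By Cramer's rule, $z_u^\beta$ and $F_u(z^\beta)$ are ratios of finite sums of real exponentials in $\beta$. Each is thus identically zero or asymptotic to some $re^{\beta L}$ with $r\neq0$. Their signs are eventually constant, so $z^\beta$ is a KKT point for all large $\beta$. In each condition $F_u\ge0$ or $F_u=0$, move the negative terms to the right and apply $\lim\beta^{-1}\log$. This gives the conditions of Definition 2. □

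### 2.2. From equilibria to classical solutions

Given an equilibrium, the *level* of equation $u$ is $L_u=F_u^+$. Its *top terms* are the terms of finite value equal to $L_u$. By (N), each $u\in S$ has top terms of both signs.

**Definition 7.** An equilibrium is *regular* if:

1. each $u\in S$ has exactly two top terms, and each $u\notin S$ has at most one;
2. joining, for each $u\in S$, the variables of its two top terms produces a tree on $S\cup\{0\}$.

Trees of ties play the same role at the vertices of tropical polyhedra [2]. Here we must also deal with twins, which carry the same exponent.

**Lemma 8.** *Every equilibrium of a generic program is regular.*

*Proof.* Suppose that the top terms contain a cycle of the term graph. On its edges $M_{uv}=L_u-Z_v$, so its alternating sum vanishes. By genericity its form is identically zero. Hence each of its edges has a twin, which also lies on the cycle.

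If twin top terms had $u,v$ in the same part, then adding
$$M_{uv}+Z_v\ge M_{uu}+Z_u\quad\text{and}\quad M_{uv}+Z_u\ge M_{vv}+Z_v$$
would contradict (C). So every edge of the cycle joins different parts, and all its equation nodes lie in one part. But twins joining different parts have their equation nodes in different parts, a contradiction.

The top terms therefore form a forest, with $|S|+1$ variable nodes. Let $k_u$ be the number of top terms of equation $u$. Counting edges gives
$$\sum_{u:\,k_u\ge1}(k_u-1)\le|S|,$$
with equality only if the variable nodes are all connected. Since $k_u\ge2$ on $S$, equality holds and both conditions follow. □

**Proposition 9.** *Let $(\sigma,Z)$ be a regular equilibrium of a program, generic or not. Let $\gamma>0$ be such that every finite term that is not top lies at least $\gamma$ below the level of its equation. Suppose that $\beta\gamma\ge\log(4N^2)$ and that the block of $Q$ with nonzero diagonal is positive definite. Then the KKT point is unique and satisfies the estimate of Theorem 4(2).*

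*Proof.* Put $\eta=e^{-\beta\gamma}$, so that $N^2\eta\le1/4$. We look for $z$ vanishing outside $S$, with $z_v=\sigma_ve^{\beta Z_v}(1+\theta_v)$ on $S$ and $\theta_0=0$. Let $u\in S$ have positive top term $(u,v_+)$ and negative top term $(u,v_-)$. After division by $e^{\beta L_u}$, the equation $F_u(z)=0$ reads
$$\theta_{v_+}-\theta_{v_-}=\sum_{v\neq v_+,v_-}\kappa_{uv}(1+\theta_v),\qquad|\kappa_{uv}|\le\eta,\tag{2.1}$$
with fewer than $N$ summands.

The left-hand sides form the incidence matrix of a tree rooted at $0$. It is inverted by summing along paths, so its inverse has sup-norm at most $N$. Thus (2.1) is a fixed point equation for an affine map with Lipschitz constant at most $N^2\eta$, whose value at the origin has norm at most $N^2\eta$. It has a unique solution, and $\|\theta\|_\infty\le2N^2\eta\le1/2$. In particular $z_v$ has sign $\sigma_v$ on $S$.

Let $u\notin S$. If equation $u$ has no finite term, then $F_u(z)=0$. Otherwise it has a single top term. This term is positive, $u$ is not free, and
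$$e^{-\beta L_u}F_u(z)\ge\tfrac12-\tfrac32N\eta>0.$$
So $z$ is a KKT point.

For uniqueness we use the usual argument for monotone complementarity problems [7]. If $z'=(x',\lambda')$ is another KKT point, then
$$0\le(x-x')^\top Q(x-x')=(z-z')\cdot\big(F(z)-F(z')\big)=-z\cdot F(z')-z'\cdot F(z).$$
All products $z_uF_u(z')$ and $z'_uF_u(z)$ are nonnegative, so they all vanish. Moreover $z'_u=z_u$ whenever $M_{uu}$ is finite. For $u\notin S$, either $M_{uu}$ is finite, or $M_{u0}$ is finite and then $F_u(z)>0$. In both cases $z'_u=0$. For $u\in S$ we get $F_u(z')=0$. So $z'$ also solves (2.1), and $z'=z$. □

In particular, a program has at most one regular equilibrium. Parts (1) and (2) of Theorem 4 follow from Proposition 6, Lemma 8 and Proposition 9. For integer exponents, summing along the tree shows that $Z$ is integral on $S$, so $\gamma=1$ is admissible.

*Remark 10.* Consider a quadratic program over real Puiseux series, and suppose that the signs and leading exponents of its coefficients define a generic program satisfying (C) and (N). The signs and leading exponents of any KKT point form an equilibrium. By uniqueness, they do not depend on the rest of the series.

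### 2.3. The chain of largest energy

It remains to find the tree. We will do so one piece at a time.

**Definition 11.** Fix an equilibrium with $S\ne\emptyset$. For $u\in S$ and $v\in S\cup\{0\}$, the *energy* and the *orientation* of the term $(u,v)$ are
$$E_{uv}=Z_u+M_{uv}+Z_v,\qquad\pi_{uv}=\sigma_u\varepsilon_{uv}\sigma_v.$$
We denote the largest energy by $\mu^*$. A program is *strongly generic* if distinct linear forms in the exponents, with coefficients in $\{-2,\dots,2\}$, take distinct values at $M$.

Strong genericity implies genericity. It will be obtained by perturbation. Below, $M_{0v}$ means $M_{v0}$.

**Lemma 12.** *In a strongly generic program, the terms of energy $\mu^*$ are the terms $(v_i,v_{i-1})$ and $(v_i,v_{i+1})$, $1\le i\le k$, of a single chain. Here $v_0=0$, the indices $v_1,\dots,v_k\in S$ are distinct and alternate between the parts, and one of the following holds:*
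$$v_{k+1}=0,\quad k\text{ is even},\quad\mu^*=\sum_{i=0}^k(-1)^iM_{v_iv_{i+1}};\tag{2.2}$$
$$v_{k+1}=v_k,\quad\mu^*=2\sum_{i=0}^{k-1}(-1)^iM_{v_iv_{i+1}}+(-1)^kM_{v_kv_k}.\tag{2.3}$$
*The tree edges given by the equations $v_1,\dots,v_k$ form a spanning tree of $\{0,v_1,\dots,v_k\}$. The chain can be numbered so that $\pi_{v_10}=-$, and $E_{u0}<\mu^*$ for every other $u\in S$ in the part of $v_1$.*

*Proof.* Let $C$ be the set of $u\in S$ having a term of energy $\mu^*$. For $u\in C$, these terms are exactly its two top terms, and they have opposite orientations. Suppose $(u,v)$ is one of them, with $v\notin\{0,u\}$. Then $E_{vu}=\mu^*$, so $v\in C$. Also $u$ and $v$ lie in different parts, since otherwise (C) gives $E_{uv}<\frac12(E_{uu}+E_{vv})\le\mu^*$. Hence $\pi_{vu}=-\pi_{uv}$.

Joining all such pairs $u,v$ gives a graph on $C$ of maximum degree at most two. Let $C'$ be a component. Its equations give $|C'|$ edges of the tree, with endpoints in $C'\cup\{0\}$, so these edges span $C'\cup\{0\}$. In particular some $v_1\in C'$ has the top term $(v_1,0)$. It has at most one neighbour, so $C'$ is a path $v_1,\dots,v_k$. The remaining top term of $v_k$ is $(v_k,0)$ or $(v_k,v_k)$.

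In the first case $k$ is even. Otherwise the equations $v_1,v_3,\dots,v_k$ would give a cycle through $0$ in the tree. Now combine the identities $Z_{v_i}+M_{v_iv_{i+1}}+Z_{v_{i+1}}=\mu^*$ with the coefficients appearing in (2.2) or (2.3). The $Z$'s cancel and the coefficients sum to $1$, which proves both formulas. Two components would give two distinct forms with value $\mu^*$, so $C'=C$.

Following orientations along the path gives $\pi_{v_10}=-\pi_{v_kv_{k+1}}$. In case (2.3), $\pi_{v_kv_k}=+$. In case (2.2), we reverse the chain if necessary, and $v_k$ is not in the part of $v_1$ because $k$ is even. □

### 2.4. A least-energy principle

By strong genericity, the number $\mu^*$ determines the chain. We now characterize $\mu^*$ without reference to the equilibrium. We drop complementarity, and we allow a free variable to take both signs at once.

**Definition 13.** Let $\Sigma_v=\{+,-\}$ for free $v$, and $\Sigma_v=\{+\}$ for $v\in V^+\cup\{0\}$. The system $\mathcal S(\mu)$ has unknowns $U_v^t\in\mathbb R_{\max}$ for $t\in\Sigma_v$, with $U_0^+=0$. For all $u\in V$, $s\in\Sigma_u$ and $(v,t)$ such that $s\,\varepsilon_{uv}\,t=-$, it requires
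$$M_{uv}+U_v^t\le\max\{M_{uv'}+U_{v'}^{t'}:\ v'\ne v,\ \ s\,\varepsilon_{uv'}\,t'=+\}.\tag{2.4}$$
For all $u\in V$ and $t\in\Sigma_u$, it requires
$$M_{uu}+2U_u^t\le\mu,\qquad M_{u0}+U_u^t\le\mu.\tag{2.5}$$

The restriction $v'\ne v$ prevents the two signs of one variable from cancelling each other. It is the device of diagonal-free operators used in [5].

**Proposition 14.** *Suppose that a strongly generic program has an equilibrium with nonempty support. Then $\mathcal S(\mu)$ is solvable if and only if $\mu\ge\mu^*$.*

*Proof.* If $\mu\ge\mu^*$, take $U_v^{\sigma_v}=Z_v$ and set the other unknowns to $-\infty$.

Suppose now that $U$ solves $\mathcal S(\mu)$ with $\mu<\mu^*$. Let $J$ be the part containing $v_1$, and $I$ the other part. If $u,v$ lie in the same part, possibly with $u=v$, then (C) and (2.5) give
$$Z_u+M_{uv}+U_v^t\le\tfrac12(M_{uu}+2Z_u)+\tfrac12(M_{vv}+2U_v^t)\le\tfrac12(\mu^*+\mu)<\mu^*.\tag{2.6}$$
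Consider the triples $(j,v,t)$ with $j\in J\cap S$, $v\in V\cup\{0\}$ and $t\in\Sigma_v$. Give such a triple the weight $Z_j+M_{jv}+U_v^t$ and the sign $\sigma_j\varepsilon_{jv}t$. Call it *heavy* if its weight is at least $\mu^*$.

*(a) A heavy negative triple $(j,v,t)$ yields a positive triple $(j,v',t')$ of no smaller weight, with $v'\in I$ and $v'\ne v$.* Apply (2.4) with $u=j$ and $s=\sigma_j$. By (2.6), $v'\notin J$. By Lemma 12, the only heavy triple with middle index $0$ is $(v_1,0,+)$, which is negative. So $v'\in I$.

*(b) A heavy positive triple $(j,i,t)$ with $i\in I$ yields a negative triple $(j',i,t)$ of no smaller weight, with $j'\ne j$.* At the equilibrium, the term $(i,j)$ has sign $\varepsilon_{ij}\sigma_j=-t$. Since $t\in\Sigma_i$, Definition 2 provides a term $(i,j')$ of sign $t$ and of no smaller value. Then $j'\neq j$ and $Z_{j'}+M_{ij'}+U_i^t\ge\mu^*$. Now (2.5) excludes $j'=0$, and (2.6) excludes $j'\in I$. So $j'\in J\cap S$, and $\sigma_{j'}\varepsilon_{j'i}t=-$.

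Applying (a) to $(v_1,0,+)$ shows that the largest weight $h$ of a triple with middle index in $I$ is at least $\mu^*$. Start from such a triple of weight $h$, and apply (a) and (b) alternately. This produces an infinite walk between $J$ and $I$ that never immediately reverses an edge. By maximality of $h$, each of its edges $\{j,i\}$ satisfies
$$Z_j+M_{ji}+\max_tU_i^t=h.$$
The walk contains a cycle. The exponents $M_{ji}$ along it belong to distinct pairs and have alternating sum zero, which contradicts genericity. □

### 2.5. Computing the equilibrium

We use three known results.

**Theorem 15.**

1. *(Akian, Gaubert and Guterman [1]) Consider a finite system of inequalities $\max_k(G_{rk}+U_k)\le\max_k(H_{rk}+U_k)$ with coefficients in $\mathbb Z\cup\{-\infty\}$. Deciding whether it has a solution over $\mathbb R_{\max}$ with a prescribed coordinate finite reduces in polynomial time to a mean payoff game.*
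2. *(Comin [6, Theorem 1], refining an algorithm of OpenAI) The values of a mean payoff game with integer rewards can be computed in strongly polynomial time.*
3. *(Frank and Tardos [8]) Given $M\in\mathbb Q^m$ and $K\in\mathbb N$, one can compute in strongly polynomial time a vector $\bar M\in\mathbb Z^m$, of bit length polynomial in $m$ and $\log K$, such that each integer linear form of $\ell_1$-norm less than $K$ has the same sign at $M$ and at $\bar M$.*

The bounds (2.5) can be written as $U_u^t\le U_0^++\text{constant}$. So, after doubling the data, one game decides $\mathcal S(\mu)$ for integer $M$ and $\mu$.

The *type* of a regular equilibrium consists of its support, its signs and its top terms. A linear form in the exponents is *small* if its coefficients are integers in $[-6,6]$.

**Lemma 16.** *Suppose that a program has a regular equilibrium. Replace its exponents $M$ by $M'$, where every small form that is positive at $M$ is positive at $M'$. Then the new program satisfies (C) and (N), and has a regular equilibrium of the same type.*

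*Proof.* Solving the ties along the tree gives $Z_v=\ell_v(M)$ for $v\in S$. The form $\ell_v$ depends only on the type. Its coefficients lie in $[-2,2]$, because each exponent labels at most two edges of the term graph. Put $Z'_v=\ell_v(M')$. The ties still hold. The inequalities in (C), and those saying that the other finite terms lie below the top terms, assert that certain small forms are positive. □

For integer exponents $M_0,\dots,M_{m-1}$, listed in any order, define
$$\widetilde M_e=5^{m+1}M_e+5^e.\tag{2.7}$$
Since $6\sum_e5^e<5^{m+1}$, a small form that is positive at $M$ is positive at $\widetilde M$. Moreover, a form with coefficients in $\{-2,\dots,2\}$ can be read from its value at $\widetilde M$: its coefficients are the $m$ lowest digits of this value in balanced base $5$. In particular, $\widetilde M$ is strongly generic.

**Proposition 17.** *Given a program with rational exponents, generic or not, one can decide in strongly polynomial time whether it has a regular equilibrium, and if so compute it.*

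*Proof.* Apply Theorem 15(3) with $K=6m+1$. By Lemma 16, this preserves the existence and the type of a regular equilibrium, and the type determines $Z$. We may thus assume that the exponents are integers of bit length polynomial in $N$.

Suppose first that a regular equilibrium $(\sigma,Z)$ exists. We repeat the following steps.

*Step 1.* If the point with empty support is an equilibrium, stop. It is then regular, hence equal to $(\sigma,Z)$ by uniqueness. Otherwise $S\neq\emptyset$.

*Step 2.* Form $\widetilde M$. By Lemma 16 it has a regular equilibrium of the same type. By Lemma 12, its largest energy $\mu^*$ is an integer of absolute value at most $2\sum_e|\widetilde M_e|$. Find it by bisection, using Proposition 14.

*Step 3.* Read the form (2.2) or (2.3) from the digits of $\mu^*$. Its nonzero coefficients give the set $C=\{v_1,\dots,v_k\}$ and the two top terms of each equation in $C$. These are also the top terms for $M$, and they give a spanning tree of $C\cup\{0\}$. Two tied terms have equal values and opposite signs, so we obtain $(\sigma_v,Z_v)$ for all $v\in C$ by propagation from $0$.

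*Step 4.* Delete the equations and variables in $C$. For each remaining $u$, replace $M_{u0}$ by
$$\max_{v\in C\cup\{0\}}(M_{uv}+Z_v),$$
and replace $\varepsilon_{u0}$ by the sign $\varepsilon_{uv}\sigma_v$ of a maximizing term.

The smaller program satisfies (C) and (N). A remaining equation has at most one top term with its variable in $C\cup\{0\}$, since two would close a cycle in the tree. If it has one, the new constant term has the value and sign of that term. If it has none, the new constant term is not top. Therefore the restriction of $(\sigma,Z)$ is a regular equilibrium of the smaller program. Its tree is obtained by contracting $C\cup\{0\}$.

There are at most $N$ rounds. Every new exponent is the value of a term at the original equilibrium, so it has absolute value at most $3\sum_e|M_e|$, where the sum is over the original exponents. Hence we solve polynomially many games, each of bit size polynomial in $N$.

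If existence is not known, run the same procedure and reject if a step fails or this bound is exceeded. At the end, check whether the output is a regular equilibrium. □

Together with Lemma 8, this proves Theorem 4(3).

## 3. Tropical Soft-Margin Classification

### 3.1. The limit of the classical SVM

Problem (1.1) satisfies (C) and (N), with
$$F_{w_i}=w_i-\sum_jy_j\lambda_je^{\beta X_{ij}},\qquad F_{\xi_j}=e^{\beta c}-\lambda_j,\qquad F_{\lambda_j}=y_j\,w\cdot x_j^\beta+\xi_j-1.$$
Let $w,\lambda,\xi$ read $(\sigma,W),\Lambda,\Xi$ on log paper. The scores of point $j$ for the right label and for the opposite label are
$$R_j=\max_{i:\,\sigma_i=y_j}(W_i+X_{ij}),\qquad O_j=\max_{i:\,\sigma_i\ne y_j}(W_i+X_{ij}).$$
The equilibrium conditions become, for all $i$ and $j$,
$$\begin{aligned}
&\max(R_j,\Xi_j)\ge\max(O_j,0),\quad\text{with equality if }\Lambda_j>-\infty,\\
&\Lambda_j\le c,\quad\text{with equality if }\Xi_j>-\infty,\\
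&\max_{j:\,y_j=\sigma_i}(\Lambda_j+X_{ij})=\max\Big(W_i,\ \max_{j:\,y_j\ne\sigma_i}(\Lambda_j+X_{ij})\Big).
\end{aligned}\tag{3.1}$$
For the hard margin, put $\Xi=-\infty$ and drop the second line.

We call the data *generic* if no sum $\sum n_{ij}X_{ij}$, with $n_{ij}\in\{-2,\dots,2\}$ not all zero, equals $0$ or (for the soft margin) $c$.

**Theorem 18.**

1. *For arbitrary data, the soft-margin solution $w^\beta$ converges on log paper. So does the hard-margin solution, if it exists for arbitrarily large $\beta$.*
2. *For generic data, the limit in (1) is given by the unique solution of (3.1), and all $W_i$ are finite. The estimate of Theorem 4(2) holds, with $N\le d+2p$, once $\beta\gamma\ge\log(4N^2)$. For rational $X$ and $c$, the limit is computable in strongly polynomial time.*
3. *For generic data, the hard-margin problem is feasible for all large $\beta$ if and only if a signed tropical hyperplane separates the data strictly.*

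*Proof.* (1) The optimal $w^\beta$ is unique by strict convexity, so Proposition 6 applies.

(2) We check that the program is generic. Deleting the edges labelled by entries of $X$ leaves a forest, so every cycle uses such an edge.

If the cycle uses no edge $(w_i,w_i)$, its equation nodes all lie in one part. It then contains no twins, and some $X_{ij}$ has coefficient $\pm1$. If it uses $(w_i,w_i)$, its other edge at the variable node $w_i$ is some $(\lambda_j,w_i)$. The twin of this edge is incident to the equation node $w_i$. So if the twin lies on the cycle, it lies two steps away and enters with the same sign. Then $X_{ij}$ has coefficient $\pm1$ or $\pm2$.

The other exponents contribute $0$ or $\pm c$, because all edges labelled $c$ meet the node $0$. Hence the alternating sum is nonzero, and Theorem 4 applies.

Some $\Lambda_j$ is finite: otherwise (3.1) forces $W=\Xi=-\infty$ and its first line fails. So each equation $w_i$ has top terms of both signs, and regularity gives $W_i>-\infty$.

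(3) Suppose that $(\sigma,W)$ has $R_j>O_j$ for all $j$. Add a constant to $W$ to make all $R_j$ positive. Then $w_i=\sigma_ie^{\beta W_i}$ is feasible for large $\beta$.

Conversely, feasibility gives a regular equilibrium. Since its ties form a tree, we can move it so that in every tie the positive term exceeds the negative one by a small $\delta>0$. Then $R_j>O_j$ for all $j$. □

**Example 19.** Genericity cannot be dropped. Take $d=p=2$, $X=0$ and opposite labels. The hard-margin problem is never feasible. Yet $\sigma=(+,-)$ and $W_1=W_2=\Lambda_1=\Lambda_2=r$ solve (3.1) for every $r\ge0$.

### 3.2. Changing the loss

The uniqueness in Theorem 18 reaches beyond quadratic programs. It makes (3.1) a natural definition of a soft-margin tropical SVM.

**Theorem 20.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, nonincreasing, Lipschitz and not constant on $(0,\infty)$. Suppose that its subgradients at $r$ are $O(r^{-k})$ as $r\to+\infty$, for every $k$. For generic data, the minimizer of*
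$$\tfrac12\|w\|_2^2+e^{\beta c}\sum_j\varphi(y_j\,w\cdot x_j^\beta)$$
*has the same limit on log paper as the soft-margin SVM. This applies in particular to logistic regression, $\varphi(r)=\log(1+e^{-r})$.*

*Proof.* Put $r_j=y_j\,w\cdot x_j^\beta$. At the minimizer, $w=\sum_jy_j\lambda_jx_j^\beta$, where $\lambda_j=e^{\beta c}g_j$ and $-g_j\in\partial\varphi(r_j)$. The $g_j$ are nonnegative and bounded. Choose $\tau>0$ at which the right derivative of $\varphi$ is negative, and put $\xi_j=\max(\tau-r_j,0)$.

All these quantities are at most $e^{O(\beta)}$ in absolute value. So every sequence $\beta\to\infty$ has a subsequence along which $(w,\lambda,\xi)$ converges on log paper and each $r_j$ stays on one side of $\tau$. By uniqueness, it suffices to show that the limit solves (3.1).

The formula for $w$ gives the third line. The inequalities in the first two lines follow from $r_j+\xi_j\ge\tau$ and the boundedness of $g_j$. It remains to check the cases of equality.

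If $r_j\le\tau$, then $r_j+\xi_j=\tau$ and $g_j$ is bounded away from zero, so both inequalities are equalities. If $r_j>\tau$, then $\Xi_j=-\infty$. If moreover $\Lambda_j>-\infty$, then $g_j\ge e^{-K\beta}$ for some $K$. The decay assumption gives $\limsup\beta^{-1}\log r_j\le K/k$ for every $k$. So $r_j$ reads $(+,0)$ on log paper, and its definition yields $R_j=\max(O_j,0)$. □

### 3.3. The limiting margin

The tropical margin of the limiting hyperplane, in the sense of [5], is $\min_j(R_j-O_j)$. Theorem 18 computes it for generic data. We call $j$ a *support vector* if $\Lambda_j>-\infty$.

**Proposition 21.** *For generic, strictly separable data, the hard-margin limit has positive margin if and only if $R_j=0$ for every support vector. Otherwise its margin is zero.*

*Proof.* If $j$ is not a support vector, equation $\lambda_j$ has a single top term, so $R_j>O_j$. If $j$ is a support vector, the equation has exactly one negative top term. Thus either $R_j=0>O_j$ or $R_j=O_j>0$. □

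**Example 22.** Take the positive point $(0,-a)$ and the negative point $(1,0)$, with $a>1$. The hard-margin conditions are solved by
$$\sigma=(+,-),\qquad W=(0,1),\qquad\Lambda_+=2,\qquad\Lambda_-=1.$$
This equilibrium is regular, its tree being the path $0,w_1,w_2,\lambda_-,\lambda_+$. By Proposition 9, it is the limit of the SVM.

The negative point lies on the limiting hyperplane, so the limiting margin is $0$. The best tropical margin is $(a-1)/2$, which is arbitrarily large. The value $\max W-\min W$ conjectured in [5, §3.3.3] is $1$. The type persists under small changes of the data, so the conjecture fails on an open set. On this set, the maximum-margin tropical hyperplane is not the limit of the classical one.

### 3.4. A tropical kernel trick

In [5], polynomial boundaries of degree $s$ are obtained from the features $\langle\alpha,x\rangle$, for $\alpha$ in
$$\mathcal A_s=\{\alpha\in\mathbb Z_{\ge0}^d:\ \alpha_1+\dots+\alpha_d=s\}.$$
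There can be exponentially many such features, and for $s,d\ge2$ they are not generic. We call an equilibrium *stable* if it is a limit of regular equilibria of programs whose exponents tend to the given ones.

**Proposition 23.** *For arbitrary rational $X$ and $c$, one can compute in polynomial time a stable solution of the soft-margin system (3.1) with the following property. For all but at most $p-1$ features $i$,*
$$W_i=\max_j(\Lambda_j+X_{ij}),\quad\text{and }\sigma_i=y_j\text{ for a maximizing }j.\tag{3.2}$$

*Proof.* Clear denominators and form $\widetilde M$ by (2.7). The perturbed program is generic, feasible and bounded below. It thus has a regular equilibrium, whose type we compute. As in Theorem 18, every $w_i$ is in its support.

A small form that is positive at $\widetilde M$ is nonnegative at $M$. It is therefore positive at $M^\eta=M+\eta(5^e)_e$ for $0<\eta\le5^{-m-1}$. By Lemma 16, the values $\ell_v(M^\eta)$ give a regular equilibrium for $M^\eta$. Letting $\eta\to0$ gives a stable equilibrium for $M$.

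In this type, the top terms of equation $w_i$ involve either $w_i$ and one multiplier, or two multipliers. The first case gives (3.2). The second gives a tree edge between two of the $p$ multipliers, so it occurs at most $p-1$ times. □

**Theorem 24.** *For rational points $X_1,\dots,X_p\in\mathbb Q^d$ and rational $c$, a stable solution of the soft-margin system for the features $\mathcal A_s$ can be computed, in implicit form, in time polynomial in $p$, $d$, $\log s$ and the bit length of the data. A feature of maximal score at a new rational point, and its sign, can also be found in polynomial time.*

*Proof.* For $g\in\mathbb Q^d$, one can list $r$ elements of $\mathcal A_s$ with the largest values of $\langle\alpha,g\rangle$ in time polynomial in $r$, $\log s$ and the size of $g$. Indeed, put all the mass on a largest coordinate of $g$. Every $\alpha$ is reached by moving units away from this coordinate, and no move increases the value, so best-first search applies.

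Write $X_{\alpha j}=\langle\alpha,X_j\rangle$. For all $j,l\in[p]$, select $p$ features with the largest values of $X_{\alpha j}+X_{\alpha l}$, or all features if there are fewer. Let $\mathcal C$ be the set of selected features, so that $|\mathcal C|\le p^3$. Apply Proposition 23 to $\mathcal C$. For $\alpha\notin\mathcal C$, define $W_\alpha$ and $\sigma_\alpha$ by (3.2), using the first maximizer $j(\alpha)$. The third line of (3.1) then holds for $\alpha$.

Fix $\alpha\notin\mathcal C$ and $l\in[p]$, and put $j=j(\alpha)$. One of the $p$ features selected for $(j,l)$, say $\alpha'$, satisfies (3.2). Hence
$$W_\alpha+X_{\alpha l}=\Lambda_j+X_{\alpha j}+X_{\alpha l}\le\Lambda_j+X_{\alpha'j}+X_{\alpha'l}\le W_{\alpha'}+X_{\alpha'l}.$$
So the new terms do not exceed the level of equation $\lambda_l$, and (3.1) holds for all of $\mathcal A_s$.

For stability, take the regular equilibrium of the restricted program at $M^\eta$, whose coordinates are within $O(\eta)$ of their limits. For $\alpha\notin\mathcal C$, lower $X_{\alpha j(\alpha)}$ by $K\eta$ and the other $X_{\alpha j}$ by $2K\eta$, where $K$ is a large constant. The maximizer in (3.2) is now unique, and the new terms lie strictly below the level of each equation $\lambda_l$. Each new feature is attached to the tree as a leaf, so the extension is regular.

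Finally, the best score at a point $x$ among the features outside $\mathcal C$ is
$$\max_j\Big(\Lambda_j+\max_{\alpha\notin\mathcal C}\langle\alpha,X_j+x\rangle\Big).$$
It is found by listing the $|\mathcal C|+1$ best features for each $X_j+x$. The features in $\mathcal C$ are checked directly. □

*Remark 25.* When the computed equilibrium is regular, Proposition 9 shows that it is the exact limit of the classical SVM. In general, stability only says that it is approached by the limits of slightly perturbed problems. For degenerate data the exact limit exists by Theorem 18(1), but we do not give a polynomial-time algorithm for it.
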